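# A Threshold Gate Can Learn in Polynomial Time Without Communication Between Its Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

Maass and Turán asked in 1990 whether a threshold gate can learn every halfspace over $\{0,1\}^d$ from polynomially many counterexamples when each weight has its own processor and communication between the processors is limited. They proved an exponential lower bound for rules with commuting updates. We show that the answer is yes, and that processors with a common source of random numbers need no communication at all. In our rule a processor is told only its own input bit and the label of each counterexample. The expected number of counterexamples is $O(d^5\log^2 d)$, even if they are chosen by an adversary who sees all weights. More generally, every deterministic learning algorithm for the gate can be made local in this sense with polynomial slowdown.

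We strengthen this result in two directions. Polynomially many steps still suffice if a weight is told only the product of its input and the error, as in the perceptron rule. They also suffice, in the first model, if each processor has only $d^{1+\varepsilon}$ bits of memory, which is close to the space needed to write down its weight.

## 1. Introduction.

A threshold gate with weights $w_1,\dots,w_d$ and threshold $\theta$ accepts the set $\{x\in\{0,1\}^d \mid \sum_i w_ix_i\ge\theta\}$. We write $\mathrm{HALFSPACE}^d$ for the class of these sets, and assume $d\ge 2$. In Angluin's model of equivalence queries [A], a learner has to find an unknown target $C$ from a class $\mathcal C$. In each step it proposes a hypothesis $H$. If $H=C$ the process ends. Otherwise the environment selects a *counterexample* $x$ on which $H$ and $C$ differ. Its *label* $y$ is 1 if $x\in C$, and 0 otherwise.

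Two kinds of learning algorithms are known for threshold gates. In the perceptron rule [Ro] and in WINNOW [L], each weight is updated from its own input and the label. Algorithms of the second kind use convex programming, and compute each weight from all coordinates of the counterexamples. They learn $\mathrm{HALFSPACE}^d$ in polynomial time from $O(d^2\log d)$ counterexamples ([MT3], improving [MT1]).

In section 4 of [MT2], Maass and Turán asked whether polynomial speed can be reached by an algorithm that assigns a separate processor to each weight and bounds the communication among the processors. They proved that $2^{\Omega(d)}$ steps are necessary if every weight is changed by a constant number of commuting operations, which covers the perceptron rule and WINNOW. They also pointed out that this condition is not a definition of distributed learning. Servedio [S] later proved lower bounds for the same two rules in the pac-model, and conjectured that no "local" algorithm learns threshold functions efficiently.

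We consider the extreme case of the question, in which no messages are allowed.

**Definition.** A *local rule* consists of processors $0,1,\dots,d$. In each step all processors read the same fresh numbers from a random source. Then processor 0 sets $\theta$, and processor $i\ge1$ sets $w_i$. When the environment gives a counterexample $x$ with label $y$, processor $i\ge 1$ is told $x_i$ and $y$, and processor 0 is told $y$. The processors have memory, but they receive no other information.

The environment knows the rule and the target, and its computing power is unlimited. Before it answers, it sees the current and all earlier weights and thresholds. It does not see the random source. For a local rule $R$ and a class $\mathcal C$, let $\mathrm{LC}(R)$ be the supremum of the expected number of steps over all targets in $\mathcal C$ and all environments. We will use the following observation several times.

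$(*)$ Suppose that a rule finds the target within $T$ steps with probability at least $\frac12$, for every target and environment. Then restarting it every $T$ steps gives a rule with $\mathrm{LC}\le 2T$.

In section 2 we turn any algorithm that needs $M$ counterexamples into a local rule with $\mathrm{LC}=O(Md^3\log(Md))$ (Theorem 1). This answers the question of [MT2] for randomized processors. It also refutes the conjecture of [S], if locality is understood as a restriction on what a weight is told about the examples.

In section 3 we show that a weight need not be told the label unless its input is 1 (Theorem 2). In section 4 we distribute the memory as well, so that no processor stores much more than one weight (Theorem 3).

To our knowledge, no local rule with a polynomial bound for all halfspaces was known before. Other work on distributed learning divides the examples [BKMS] or the features [CLZ] among parties that do exchange messages. Correlating random perturbations of the weights with a global error signal is an old method for estimating gradients [DK]. Signalling through feedback is used in multi-player bandit problems [BP], [G]. The difficulty in our setting is that the feedback is chosen by an adversary who has seen the attempted signal, and who may ignore the processor that sent it.

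Our main tool comes from fingerprinting codes [BS], [T] and their interactive versions [FT], [LDRSW], [SU]. Lemma 1 is a variant of the analysis of these codes, with the environment in the role of the pirate. The use of constant columns as tests is taken from [BUV], [SU]. Section 4 also uses Rabin's information dispersal [Ra], and a rescaled perceptron in the style of [DV], [C]. We prove the versions that we need.

## 2. Simulating an Arbitrary Learning Algorithm by a Local Rule.

**Theorem 1.** Let $A$ be a deterministic algorithm with hypotheses from $\mathrm{HALFSPACE}^d$ that learns a class $\mathcal C$ from at most $M\ge1$ counterexamples. Then there is a local rule $R$ for $\mathcal C$ with
$$\mathrm{LC}(R)=O\big(Md^3\log(Md)\big).$$
If $A$ runs in time polynomial in $d$, then each processor of $R$ uses polynomial time per step.

Taking for $A$ the algorithm of [MT3], we obtain the following.

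**Corollary.** There is a local rule for $\mathrm{HALFSPACE}^d$ that uses polynomial time per step and has $\mathrm{LC}=O(d^5\log^2d)$.

**Proof of Theorem 1.** Call a quantity *public* if it is determined by the labels and the random numbers. Every processor can keep its own copy of a public quantity.

Suppose that the processors in a set $V$ make their weights very large in absolute value. If all these weights have the same sign, the label is forced, unless the counterexample vanishes on $V$. If the signs are mixed, we have no control over the label. We first show that the environment must nevertheless either reveal a bit held by *some* member of $V$, or give a counterexample that everyone knows to vanish on $V$. Then we arrange that both outcomes are progress.

Set $K:=72d$ and $p(s):=3s^2-2s^3$. Let $\pi_1:=p$ and $\pi_0:=1-p$. For $r\in\{0,1\}$ put
$$S(r,s):=\pi_r'(s)/\pi_r(s)\quad(0<s<1),\qquad S(r,0):=S(r,1):=0 .$$
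We have $p'(s)=6s(1-s)$, $p(s)=s^2(3-2s)$ and $1-p(s)=(1-s)^2(1+2s)$. So if $0<s<1$ and $r$ equals 1 with probability $p(s)$, then
$$E\,S(r,s)=0,\qquad E\,S(r,s)^2=\frac{36}{(3-2s)(1+2s)}\le12,\qquad |S(r,s)|\le\frac{2}{\min(s,1-s)}. \tag{1}$$

A *signalling step* starts from the following data:

- a base hypothesis $(v_1,\dots,v_d,\theta)$, of which each processor knows its own entry, and a public number $\Lambda>|\theta|+\sum_i|v_i|$;
- a public set $V\subseteq\{1,\dots,d\}$ of *voters*, where voter $i$ holds a private bit $\beta_i$;
- two public positive numbers $W_{i,0},W_{i,1}$ for each voter $i$, called its *accounts*.

We call $W_{i,\beta_i}$ the *true* account of $i$, and the other one its *false* account. The step proceeds as follows.

**I.** The random source supplies a uniformly distributed $s\in\{0,\frac1K,\dots,1\}$. It also supplies bits $r_{i,b}$ for $i\in V$ and $b\in\{0,1\}$, which given $s$ are independent and equal to 1 with probability $p(s)$.

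**II.** Voter $i$ sets $w_i:=\Lambda$ if $r_{i,\beta_i}=1$, and $w_i:=-\Lambda$ otherwise. All other processors use their entries of the base hypothesis.

**III.** Let $e:=1-y$ be the output of the gate on the counterexample. Each account $W_{i,b}$ is multiplied by
$$1+\frac{e\cdot S(r_{i,b},s)}{4K}.$$
By (1) this factor lies in $[\frac12,\frac32]$. The product is rounded down to a floating point number with a mantissa of $O(\log d)$ bits, with relative error at most $K^{-3}$.

The step is a *capture* if $s=1$ and $e=0$, or if $s=0$ and $e=1$. Whether a step is a capture is public. If the hypothesis in II is correct, the learning process ends. For the analysis we then complete the step with $e:=0$.

**Lemma 1.** Condition on everything that happened before a signalling step.

a) If the step is a capture with counterexample $x$, then $x_i=0$ for all $i\in V$, and $x$ is a counterexample to the base hypothesis.

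b) The expected new value of a false account is at most its old value.

c) Let $I$ be 1 if the step is a capture and 0 otherwise. Let $J$ be the change in $\sum_{i\in V}\ln W_{i,\beta_i}$. Then
$$E\left[\tfrac14I+J\right]\ge\frac1{6(K+1)}.$$

**Proof of Lemma 1.** If $s=1$, all voters have weight $\Lambda$. The gate then outputs 1 whenever some voter has input 1. So $e=0$ implies that $x$ vanishes on $V$, and on such points the gate agrees with the base hypothesis. The case $s=0$ is symmetric. This proves a).

The weights depend on the new random numbers only through $r:=(r_{i,\beta_i})_{i\in V}$. Hence, given $s$, the bit $r_{i,1-\beta_i}$ is independent of $e$. Now b) follows from (1).

For c), let $f(r)\in[0,1]$ be the probability that $e=1$ given $r$. It does not depend on $s$. Writing $r_i$ for $r_{i,\beta_i}$, define the polynomial
$$G(s):=\sum_{r\in\{0,1\}^V}f(r)\prod_{i\in V}\pi_{r_i}(s),$$
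and let $g:=G(1)-G(0)$. Then
$$E\,I=\frac{(1-G(1))+G(0)}{K+1}=\frac{1-g}{K+1}. \tag{2}$$

Fix $0<s<1$, write $S_i:=S(r_i,s)$, and let $E_s$ denote expectation given $s$. Differentiation gives
$$G'(s)=E_s\Big[f(r)\sum_iS_i\Big],\qquad G''(s)=E_s\Big[f(r)\Big(\big(\sum_iS_i\big)^2-\sum_iS_i^2+\sum_i\frac{\pi''_{r_i}(s)}{\pi_{r_i}(s)}\Big)\Big].$$
By (1) and independence, each of the first two terms of $G''$ contributes at most $12d$ in absolute value. The third contributes at most $2|p''(s)|d\le12d$. Thus $|G''|\le36d$ on $[0,1]$.

By Taylor's formula,
$$G\big(\tfrac aK\big)-G\big(\tfrac{a-1}K\big)\le\frac1KG'\big(\tfrac aK\big)+\frac{18d}{K^2}\qquad(a=1,\dots,K).$$
Also $G'(1)=0$, because $p'(1)=0$. Summing over $a$ we get
$$\sum_{a=1}^{K-1}G'\big(\tfrac aK\big)\ge Kg-18d=K\big(g-\tfrac14\big).$$

Now use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. Rounding lowers each logarithm by at most $2K^{-3}$. Therefore
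$$(K+1)\,E\,J\ \ge\ \sum_{a=1}^{K-1}\Big(\frac{G'(a/K)}{4K}-\frac{12d}{16K^2}\Big)-\frac{2d(K+1)}{K^3}\ \ge\ \frac g4-\frac1{16}-\frac1{96}-\frac1{96}.$$
Together with (2) this gives $(K+1)\,E[\frac14I+J]\ge\frac14-\frac1{12}=\frac16$. □

We now define $R$. Set $Z:=4(M+1)d^2$. The rule maintains a public copy of $A$ and works in *phases*, one for each hypothesis of $A$. Every step of a phase is a signalling step with this hypothesis as its base.

During a phase there is a public list of *records*, which is empty at the start. A record consists of a label and a vector of length $d$ whose entries are 0, 1 or blank. It describes an earlier counterexample, as far as that example is publicly known. No position is blank in two records. The voters are the processors whose position is blank in some record, and $\beta_i$ is the missing entry. The list is maintained as follows.

1. After a capture, a new record with label $y$ is opened. It has 0 in the positions in $V$ and blanks in all other positions. Each processor $i\in\{1,\dots,d\}-V$ stores $\beta_i:=x_i$ and becomes a voter, with two new accounts of value 1.
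2. When an account $W_{i,b}$ reaches $Z$, we say that $i$ *announces* $b$. The blank in position $i$ is replaced by $b$, and both accounts of $i$ are closed. (If both reach $Z$ together, take $b=0$.)
3. As soon as some record has no blanks, the oldest such record is given to $A$ as a counterexample. All records are deleted, all accounts are closed, and the next phase begins.

The environment can keep any particular record incomplete for a long time. But it has to reserve a different position for each record that it treats in this way. When the $j$-th record of a phase is opened, the earlier $j-1$ records have non-empty and pairwise disjoint sets of blanks. Hence the new record has at most $d-j+1$ blanks. Consequently,
$$\text{a phase creates at most } d+1 \text{ records and at most } \tfrac{d(d+1)}2\le d^2 \text{ blanks.} \tag{3}$$

Call it a *failure* if a false account reaches $Z$. Let $\tau$ be the first step at which the hypothesis is correct or a failure occurs. By Lemma 1a), all examples given to $A$ before a failure are correct counterexamples to its hypotheses. So the steps up to $\tau$ belong to at most $M+1$ phases. By (3), at most $(M+1)d^2$ false accounts are opened in them.

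By Lemma 1b), each false account is a non-negative supermartingale that starts at 1. It therefore reaches $Z$ with probability at most $1/Z$. Thus the probability of a failure up to step $\tau$ is at most $\frac14$.

To bound $\tau$, consider
$$\Phi:=\tfrac14\cdot(\text{number of captures so far})+\sum\ln W,$$
where the sum ranges over all true accounts opened so far, and a closed account keeps its last value. Initially $\Phi=0$. No account exceeds $\frac32Z$. So by (3), up to step $\tau$,
$$\Phi\le\Phi_{\max}:=(M+1)\Big(\frac{d+1}4+d^2\ln(2Z)\Big).$$
The increments of $\Phi$ are bounded, and by Lemma 1c) each has conditional expectation at least $\frac1{6(K+1)}$. It follows that $E\min(\tau,t)\le6(K+1)\Phi_{\max}$ for every $t$, and so $E\,\tau\le 6(K+1)\Phi_{\max}$.

By Markov's inequality, with probability at least $\frac12$ the target is found within
$$T:=\lceil24(K+1)\Phi_{\max}\rceil=O(Md^3\log(Md))$$
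steps. Now apply $(*)$. If after a failure $A$ is undefined or exceeds its bounds, all processors use the value 0 until the next restart. □

**Remarks.**

1. The state of a processor of $R$ consists of public data and a single private bit. The proof is unchanged if the environment is shown the random numbers of each step as soon as it has answered.

2. Theorem 1 extends to circuits of any depth. Suppose that the output gate is a threshold gate that reads $x_1,\dots,x_d$ together with the Boolean values of other gates. Give each further parameter of the circuit a processor that is told only $y$, and increase $\Lambda$ by the total absolute weight of the further wires into the output gate. The same proof then makes any deterministic learning algorithm for the circuit local, with the same slowdown.

3. In the mistake-bound model [L], let the processors ignore the trials in which the gate is right. Then $\mathrm{LC}(R)$ bounds the expected number of mistakes. The usual conversion to pac-learning [A] stops when a hypothesis has survived sufficiently many trials, and every processor can recognize this moment. So the Corollary also gives a local polynomial time pac-learner for every distribution on $\{0,1\}^d$.

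## 3. Learning From the Product of Input and Error.

The perceptron rule and WINNOW use even less information than a local rule. They change $w_i$ according to the single number $(2y-1)x_i$, so a weight whose input is 0 learns nothing about the label.

Call a local rule *Hebbian* if processor $i\ge1$ is told only $(2y-1)x_i$. Processor 0 corresponds to a constant input, and is told $y$ as before. For a Hebbian rule the labels are no longer public, and the environment decides which processors hear which labels.

**Theorem 2.** Let $R$ be a local rule for $\mathcal C$ whose weights always satisfy $\sum_i|w_i|<B$. Then there is a Hebbian rule $R'$ for $\mathcal C$ with $\mathrm{LC}(R')=O(d\cdot\mathrm{LC}(R)^3)$. In particular, some Hebbian rule learns $\mathrm{HALFSPACE}^d$ in an expected number of steps that is polynomial in $d$, with polynomial time per step.

**Proof.** A processor that has missed some labels affects the output only when its input is 1. We arrange that on each such occasion it has a chance to recover a missing label. The steps of $R$ are hidden among many rehearsals, so that the environment is likely to spend all these occasions on rehearsals.

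Let $T:=\lceil4\,\mathrm{LC}(R)\rceil$. Then $R$ finds the target within $T$ steps with probability at least $\frac34$. Set $\rho:=1/(144dT^2)$. The random source declares each step of $R'$ independently to be *real* with probability $\rho$, and a *rehearsal* otherwise. The real steps simulate the steps of $R$. The random numbers for the next step of $R$ are drawn at the beginning and after each real step, and all processors store them.

Suppose that $t<T$ real steps have taken place, with labels $y_1,\dots,y_t$. Put $y_j:=0$ for $t<j\le T$. Processor 0 knows all these values. Processor $i\ge1$ knows its own input bits in the real steps, since $x_i=|(2y-1)x_i|$. We call it *informed* if it also knows $y_1,\dots,y_t$. An informed processor uses the weight that $R$ prescribes for its step $t+1$. An uninformed processor uses the weight 0.

In every step the source also supplies $j\in\{1,\dots,T\}$ and $c_0,c_1\in\{0,1,\ast\}$, uniformly and independently. The *mode* of the step is $\ast$ if the step is real, and $c_{y_j}$ if it is a rehearsal. Processor 0 acts according to the mode:

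- in mode $\ast$ it uses the threshold that $R$ prescribes for its step $t+1$;
- in mode 1 it uses $\theta=B$, so that a counterexample must have label 1;
- in mode 0 it uses $\theta=-B$, so that a counterexample must have label 0.

Thus a rehearsal with label $y$ always has $c_{y_j}\in\{y,\ast\}$. A processor with input 1 knows $y$. If the step is a rehearsal, $j\le t$, and $c_b=1-y$ for some $b$, this processor concludes that $y_j=1-b$. Such a conclusion is always correct.

Call a step *bad* if its counterexample has $x_i=1$ for some uninformed processor $i$. We follow $R'$ until it finds the target, completes a bad real step, or completes its $T$-th real step.

Condition on the past, on the random numbers of $R$, on the current mode, and on the current counterexample. This determines whether the step is bad. The choice between a real step and a rehearsal, the index $j$, the symbol $c_{y_j}$ and the symbol $c_{1-y_j}$ are independent, and they affect the current hypothesis only through the mode. So under our conditioning the step is real with probability at most
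$$\frac{\rho}{\rho+(1-\rho)/3}\le3\rho\le\frac12,$$
while $j$ and $c_{1-y_j}$ are still uniform, and independent of each other and of this choice. Consequently, in a bad step some processor learns a label that it did not know, with probability at least $\frac12\cdot\frac1T\cdot\frac13$.

This can happen at most $dT$ times altogether. Hence the expected number of bad steps is at most $6dT^2$. The probability that some real step is bad is therefore at most $3\rho\cdot6dT^2=\frac18$.

From an environment $\mathcal E'$ for $R'$ we now construct an environment $\mathcal E$ for $R$. When $\mathcal E$ is shown the weights and the threshold of $R$, it simulates $R'$ against $\mathcal E'$ through the next real step. It can do this because it knows all earlier counterexamples, and can generate the additional random numbers of $R'$ itself. If the real step is not bad, the gates of $R$ and $R'$ agree on its counterexample, and $\mathcal E$ passes this counterexample to $R$. Once $R'$ has found the target or a real step has been bad, $\mathcal E$ gives arbitrary counterexamples.

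With probability at least $\frac34$, one of the first $T$ hypotheses of $R$ against $\mathcal E$ is correct. If the simulation is still running at that time, continue it through the next real step. Any counterexample in that step makes the step bad, since otherwise it would be a counterexample to a correct hypothesis. So $R'$ finds the target no later than its $T$-th real step with probability at least $\frac34-\frac18$.

By Markov's inequality, $T$ real steps occur among the first $8T/\rho$ steps with probability at least $\frac78$. Thus $R'$ succeeds within $8T/\rho=O(dT^3)$ steps with probability at least $\frac12$, and $(*)$ applies. (After the $T$-th real step, all processors use 0 until the restart.)

For the last assertion take the rule of the Corollary, for which $\log B$ is polynomial in $d$. □

## 4. Local Rules With Nearly Optimal Memory.

In the rule of Theorem 1, every processor keeps a complete copy of the central algorithm. We now show that this is not necessary.

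We count the weight and all work space as part of the memory of a processor. Random numbers of earlier steps are available only if they have been stored. Since $|\mathrm{HALFSPACE}^d|\ge2^{d(d-1)/2}$ [M], some processor needs $\Omega(d)$ bits. If the weights are written as integers, some processor needs $\Omega(d\log d)$ bits [H].

**Theorem 3.** Let $2\le L\le\sqrt d$. There is a local rule $R$ for $\mathrm{HALFSPACE}^d$ in which every processor uses $O(Ld\log d)$ bits of memory and polynomial time per step, and
$$\mathrm{LC}(R)=d^{\,O\left(1+\log\frac{\log d}{\log L}\right)}.$$
In particular, for every fixed $\varepsilon>0$, polynomially many steps suffice with $O(d^{1+\varepsilon})$ bits per processor. With $O(d\log d)$ bits per processor, $d^{O(\log\log d)}$ steps suffice.

**Proof of Theorem 3.** We spread the memory of a central algorithm over the processors, in such a way that sufficiently many of them can reconstruct it. The environment may try to prevent this by letting only a small set $F$ of processors be heard. But then it has to give counterexamples that vanish outside $F$. These belong to a smaller learning problem, which we solve recursively.

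We first need a central algorithm that uses little space.

**Lemma 2.** There is a deterministic Turing machine that learns $\mathrm{HALFSPACE}^k$ in polynomial time and space $O(n^2\log n)$, where $n:=k+1$. It needs $O(n^6\log n)$ counterexamples. Its weights and thresholds are integers of $O(n\log n)$ bits.

**Proof of Lemma 2.** Represent a hypothesis by $w=(w_1,\dots,w_k,\theta)$, and a labelled example by $a=(2y-1)(x,-1)\in\{0,\pm1\}^n$. A counterexample to $w$ satisfies $a\cdot w\le0$.

Every halfspace over $\{0,1\}^k$ has integer weights and threshold of absolute value $2^{O(n\log n)}$ [M]. Double them, and subtract 1 from the threshold. This gives an integer vector $u$ with $\|u\|_\infty\le Q$ and $1\le a\cdot u\le Q$ for all correctly labelled examples $a$, where $Q=2^{O(n\log n)}$ is a known integer.

The machine keeps a basis $a_1,\dots,a_n$ of $\mathbf R^n$ with entries in $\{0,\pm1\}$, and integers $b_j\in[1,Q]$ such that $|a_j\cdot u|\le b_j$. It starts with the unit vectors and $b_j=Q$. It works in stages, each of which multiplies
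$$\Psi:=\frac{b_1\cdots b_n}{|\det(a_1,\dots,a_n)|}$$
by at most $\frac12$. Initially $\Psi=Q^n$, and always $\Psi\ge1/n!$. So there are $O(n^2\log n)$ stages.

Consider one stage. Let $z_j:=a_j\cdot u/b_j$, so that $\|z\|_\infty\le1$. For an example $a=\sum_jc_ja_j$ define
$$m(a):=\max_j|c_j|b_j,\qquad\alpha(a):=\frac{(c_1b_1,\dots,c_nb_n)}{m(a)}.$$
Then $\|\alpha(a)\|_\infty=1$ and $a\cdot u=m(a)\,\alpha(a)\cdot z$. Set $N:=50n^4$ and $\delta:=1/(Nn(n+2))$. Let $\tilde\alpha(a)$ be $\alpha(a)$ with each entry rounded towards 0 to a multiple of $\delta$.

The machine starts the stage with $q:=0\in\mathbf R^n$, and repeats the following $N$ times. It proposes the hypothesis $w$ defined by $a_j\cdot w=b_jq_j$ for all $j$. On receiving a counterexample $a$, it adds $\tilde\alpha(a)$ to $q$.

Since $m(a)\,\alpha(a)\cdot q=a\cdot w\le0$ and $\|q\|_\infty\le N$, we have $\tilde\alpha(a)\cdot q\le nN\delta$ before the addition. So each addition increases $\|q\|_2^2$ by at most $2nN\delta+n\le2n$. At the end of the stage,
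$$q\cdot z\le\sqrt{2nN}\cdot\sqrt n=10n^3.$$

The machine cannot store all $N$ counterexamples. Instead it keeps a list of at most $n+1$ of them, with coefficients $\lambda_a\ge0$. A new counterexample enters the list with coefficient 1. If the list now has $n+2$ members, the machine finds $\mu\ne0$ with $\sum_a\mu_a=0$ and $\sum_a\mu_a\tilde\alpha(a)=0$. It moves $\lambda$ in direction $\mu$ until a coefficient vanishes, and deletes that member. Then it rounds the remaining coefficients down to multiples of $\delta$.

Without the rounding of the coefficients we would end with $\sum_a\lambda_a=N$ and $\sum_a\lambda_a\tilde\alpha(a)=q$. The total amount lost by this rounding is at most $N(n+1)\delta$. Therefore $\sum_a\lambda_a\ge N-1$, and
$$\sum_a\lambda_a\,\alpha(a)\cdot z\le q\cdot z+N(n+1)\delta\, n+Nn\delta\le10n^3+1.$$
All numbers $\alpha(a)\cdot z$ are positive. Hence the member $a$ with the largest coefficient satisfies
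$$\alpha(a)\cdot z\le\frac{(n+1)(10n^3+1)}{50n^4-1}\le\frac12 .$$
Thus the integer $a\cdot u$ lies between 1 and $b:=\min(Q,\lfloor m(a)/2\rfloor)$. The machine chooses $j$ with $|c_j|b_j=m(a)$, and replaces $(a_j,b_j)$ by $(a,b)$. This multiplies $\Psi$ by $b/(|c_j|b_j)\le\frac12$, as required.

It remains to check the space. The basis, the $b_j$, the list and $q$ take $O(n^2\log n)$ bits. After multiplication by $1/\delta$ where necessary, all matrices that occur have $O(n)$ rows and columns, and integer entries of $O(\log n)$ bits. A determinant of such a matrix has $O(n\log n)$ bits. It can be computed in polynomial time and space $O(n^2\log n)$, by Gaussian elimination modulo small primes and Chinese remaindering. Independent rows and columns can be selected by testing Gram determinants. So Cramer's rule yields the coefficients $c_j$, the vector $\mu$, and the entries of the inverse of the basis matrix, one number at a time. Only $O(n)$ such numbers have to be kept at once. Finally, multiplying $w$ by $|\det(a_1,\dots,a_n)|/\delta$ gives an equivalent hypothesis with integer entries of $O(n\log n)$ bits. □

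We return to the proof of Theorem 3.

**Polls.** A *poll* is a sequence of signalling steps with a fixed base hypothesis, fixed voters and fixed private bits. Its accounts start at 1. It ends at the first capture, or when an account first reaches a bound $Z$ that we fix below. In the latter case its outcome is one announcement, with ties broken in a fixed order. The accounts are reset to 1 after every
$$T_1:=\big\lceil12(K+1)\big(\tfrac14+d\ln(2Z)\big)\big\rceil$$
steps of the poll.

By Lemma 1c) and the argument with $\Phi$ in section 2, each period of $T_1$ steps ends the poll or the whole learning process with probability at least $\frac12$. So a poll takes at most two periods on average. By Lemma 1b), its probability of failure is at most $2d/Z$. We first describe and analyze the rule under the assumption that no poll fails.

**Levels.** Let $L_1:=L$ and $L_{\ell+1}:=L_\ell^{3/2}$. Let $D$ be least with $L_D\ge\sqrt d$. Then
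$$D=O\Big(1+\log\frac{\log d}{\log L}\Big).$$
Set $k_0:=d$, and $k_\ell:=\lceil d/L_\ell\rceil$ for $1\le\ell\le D$. Since $L_D\le d^{3/4}$, we have $k_\ell\le2d/L_\ell$.

For $0\le\ell\le D$ and a public set $F\subseteq\{1,\dots,d\}$ with $|F|\le k_\ell$, we define a procedure $\mathrm{HEAR}_\ell(F)$. When it is called, each processor in $\bar F:=\{1,\dots,d\}-F$ holds a private bit. It returns as soon as one of these processors announces its bit. The rule $R$ consists of the call $\mathrm{HEAR}_0(\{1,\dots,d\})$. This call cannot return, so it ends only when the target is found.

The procedure runs a *controller*. This is a one-tape Turing machine that contains the learner of Lemma 2 for $k_\ell$ variables, together with a list of records over the positions in $F$, as in section 2. We identify $|F|$ of the learner's variables with the members of $F$. The remaining variables are 0 in all examples. The learner's target is the halfspace obtained from $C$ by setting the inputs in $\bar F$ to 0, with the remaining variables irrelevant. The controller needs $O(k_\ell^2\log d)$ bits of tape.

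Let $U\subseteq F$ be the current set of blank positions. The controller repeatedly writes out $U$ and the learner's current hypothesis, one symbol at a time. Each processor retains $U$ and its own entry of the hypothesis, where the entries in $\bar F$ are 0. Then the processors hold a poll with this base hypothesis and with voters $U\cup\bar F$. A voter in $U$ uses the missing entry of its record. A voter in $\bar F$ uses the bit that it held when the procedure was called. For $\Lambda$ we take one sufficiently large number of $O(d\log d)$ bits. There are three possible outcomes.

- A member of $\bar F$ announces its bit. The procedure returns.
- A member of $U$ announces its bit. The controller fills in the blank.
- There is a capture. The controller opens a record with zeros on $U$ and blanks on $F-U$. The members of $F-U$ store their input bits.

As before, a complete record is given to the learner, and the list is then emptied. By Lemma 1a), such a record is a correct counterexample for the learner. By Lemma 2 and the count in (3), the last two outcomes can occur only $d^{O(1)}$ times. So the controller holds $d^{O(1)}$ polls and makes $d^{O(1)}$ moves before the procedure returns or the target is found.

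**Storing the tape.** On level $D$ the tape has $O(d\log d)$ bits, and every processor keeps a copy.

On a level $\ell<D$ we use the field with $P$ elements, where $P$ is a prime with $d<P\le2d$. The tape is written as $O(k_\ell^2)$ field elements and cut into blocks of $k_{\ell+1}$ elements. Each block is regarded as a polynomial of degree less than $k_{\ell+1}$. Processor $i\in F$ stores only its *share* of each block, namely the value of the polynomial at $i$. Any $k_{\ell+1}$ shares determine the block. At the start of a call, the tape and all shares are 0. All processors know the state and the head position of the controller.

To carry out one move of the controller, the members of $F$ announce their shares of the block under the head, bit by bit. Let $F'\subseteq F$ be the set of those who have announced their whole share. As long as $|F'|<k_{\ell+1}$, the processors call $\mathrm{HEAR}_{\ell+1}(F')$. In this call a member of $F-F'$ holds the next bit of its share, and a member of $\bar F$ holds the same bit as before.

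If the call returns with an announcement from $\bar F$, then $\mathrm{HEAR}_\ell(F)$ returns with this announcement. Otherwise one more bit of a share has become public. So after $O(k_\ell\log d)$ calls, either the procedure has returned or $|F'|=k_{\ell+1}$. In the latter case every processor interpolates the block, performs the move, updates its own share, and forgets the block.

**The number of steps.** Let $N_\ell$ be the maximal number of polls in a call on level $\ell$, including its recursive calls. We have shown that $N_D\le d^c$ and $N_\ell\le d^c(1+N_{\ell+1})$ for an absolute constant $c$. Thus, unless a poll fails, the target is found within $N^*=d^{O(D)}$ polls.

Set $Z:=8dN^*$. The probability that one of the first $N^*$ polls fails is at most $\frac14$. The expected total length of these polls is at most $2T_1N^*$. Hence the target is found within $8T_1N^*=d^{O(D)}$ steps with probability at least $\frac12$, and we apply $(*)$. If after a failure the computation of a processor becomes undefined or would exceed its bounds, that processor uses 0 until the next restart.

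**Memory and time.** At any moment at most one call is active on each level. For the call on level $\ell$, a processor stores the sets $F$ and $U$, the announced parts of shares, one block, the state and head position of the controller, its entry of the hypothesis, and one private bit. This takes $O(k_\ell\log d)$ bits, which also suffice for interpolation.

If $\ell<D$, the processor stores in addition $O(k_\ell^2/k_{\ell+1})$ shares. This number is $O(Ld)$ for $\ell=0$, and $O(d/\sqrt{L_\ell})$ for $\ell\ge1$. Since $L_\ell\ge2^{(3/2)^{\ell-1}}$, we have $\sum_{\ell\ge 1}L_\ell^{-1/2}=O(1)$. So all levels together take $O(Ld\log d)$ bits.

Only one poll runs at a time. Since $\log Z=O(\log^2d)$, the period $T_1$ is polynomial in $d$. So each of the at most $2d$ accounts has an exponent of $O(\log d)$ bits. The random numbers of the current step and the counter for restarts also fit into $O(d\log d)$ bits.

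Finally, every move of a controller on a level $\ell<D$ requires a poll, and a call on level $D$ makes only polynomially many moves. So the computation between two consecutive steps takes polynomial time.

The two special cases follow by taking $L=d^{\min(\varepsilon,1)/2}$ (for large $d$) and $L=2$. □

**Remarks.**

1. All three theorems use the common random source, and the fact that the inputs are 0 or 1. They make no claim about deterministic rules or about inputs of both signs. They are consistent with the lower bound of [MT2], because our weight changes do not come from a bounded set of commuting operations.

2. We do not know whether $O(d\log d)$ bits per processor suffice for polynomially many steps, or whether the restrictions of Theorems 2 and 3 can be met by one rule. There also remains a gap between the bound $O(d^5\log^2d)$ of the Corollary and the lower bound $\Omega(d^2)$ for unrestricted algorithms [MT1].
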